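\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Improving the Ehrhard--Gr\"unbaum inequality\\ by changing the measure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Ehrhard--Gr\"unbaum inequality gives the least mass $\G(t)$ that a hyperplane through the Gaussian barycenter can cut from a convex set of Gaussian measure $t$. We study how much can be gained by using another probability measure on $\R^n$. For fixed $t\in(0,1)$, we show that the best bound available for a log-concave measure is $\G(t)+\omega(t)/(4n)+o(1/n)$, with an explicit $\omega(t)>0$. For fixed $p\geq2$, the density proportional to $e^{-|x|^p}$ realizes the fraction $1-2/p$ of this gain.

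In each dimension, we also construct even log-concave measures that beat the Gaussian bound for all $t\in(0,1)$ at once. In contrast, for any measures with densities that satisfy the Gaussian bound for all $t$, the gain vanishes as $n\to\infty$. Moreover, a measure with density must be Gaussian if all its product powers satisfy the Gaussian bound for all $t$.
\end{abstract}

\tableofcontents

\medskip
\noindent Keywords: Gr\"unbaum's inequality, Ehrhard's inequality, log-concave measure, normal approximation, Gaussian characterization.

\section{Introduction}

By a theorem of Gr\"unbaum \cite{Gr}, a hyperplane through the centroid of a convex body in $\R^n$ leaves at least the fraction $(n/(n+1))^n$ of the volume on each side. For log-concave probability measures the sharp fraction is $1/e$ \cite{LV}. Extensions to sections, to functions and to curved spaces can be found in \cite{MSZ,MNRY,BOS}. Recently, M. Fradelizi, D. Langharst, J. Liu, F. Mar\'in Sola and S. Tang \cite{FLLMT} found that convex sets in Gauss space do better than $1/e$, by an amount that depends on their measure.

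To state their result, let $\mu$ be a probability measure on $\R^n$ with a Lebesgue density. Write $g_\mu(K)=\mu(K)^{-1}\int_Kx\,d\mu(x)$ for the barycenter of a set $K$. We define the \emph{Gr\"unbaum profile} of $\mu$ by
\[
\G_\mu(t)=\inf\mu(K\cap H^-),\qquad t\in(0,1).
\]
The infimum runs over convex sets $K$ with $\mu(K)=t$ whose barycenter exists, and over half-spaces $H^-$ whose boundary $H$ contains $g_\mu(K)$. Invertible affine maps do not change the profile.

Let $\gamma_n$ be the standard Gaussian measure, and let $\varphi$ and $\Phi$ be the density and the distribution function of $\gamma=\gamma_1$. Throughout, we associate with $t\in(0,1)$ the numbers
\begin{equation}\label{eq:am}
a=\Phi^{-1}(t),\qquad m=m(a)=-\frac{\varphi(a)}{\Phi(a)},\qquad \G(t)=\Phi(m).
\end{equation}
The Ehrhard--Gr\"unbaum inequality \cite[Theorem 1.3]{FLLMT} says that
\begin{equation}\label{eq:EG}
\G_{\gamma_n}(t)=\G(t),
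\end{equation}
and that the infimum is attained only when $K$ is a half-space parallel to $H$ which contains $H^-$. It is deduced from Ehrhard's inequality \cite{Ehr}, namely the concavity of $\Phi^{-1}\circ\gamma_n$ under Minkowski combinations of convex sets.

Since \eqref{eq:EG} is sharp, a larger bound in terms of $t$ can only come from another measure. Let us say that $\mu$ \emph{satisfies} (EG) if $\G_\mu(t)\geq\G(t)$ for every $t\in(0,1)$. The last section of \cite{FLLMT} transfers the Gaussian bound, for cuts on one side, to measures on $\R$ whose transport map from $\gamma$ is convex. It also shows that an even measure of this kind is Gaussian, and leaves open whether the bound can hold for other even measures. On the line, the uniform measure is such an example. In high dimension, however, the uniform measure on a ball fails (EG); see Remark~\ref{r:ball}.

Our main result determines the best profile of a log-concave measure up to an error $o(1/n)$. Set
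\[
\omega(t)=|m|\,\varphi(m)\,(2+a^2-m^2).
\]
This number is positive, as we check at the start of Section~\ref{sec:one}. Let $\mu_{n,p}$ be the probability measure on $\R^n$ whose density is proportional to $e^{-|x|^p}$.

\begin{thm}\label{t:main}
Fix $t\in(0,1)$. As $n\to\infty$,
\begin{equation}\label{eq:main}
\sup_\mu\G_\mu(t)=\G(t)+\frac{\omega(t)}{4n}+o\Big(\frac1n\Big),
\end{equation}
where the supremum is over all log-concave probability measures on $\R^n$ with density. Moreover, for every fixed $p\in[2,\infty)$,
\begin{equation}\label{eq:p}
\G_{\mu_{n,p}}(t)=\G(t)+\Big(1-\frac2p\Big)\frac{\omega(t)}{4n}+o\Big(\frac1n\Big).
\end{equation}
\end{thm}

We claim no uniformity in $t$ here. By the next theorem, a single measure can nevertheless beat the Gaussian at all levels.

\begin{thm}\label{t:all}
For every $n\geq1$ there is $\eps_n>0$ with the following property. If $0<\eps<\eps_n$ and $\mu_\eps$ is the probability measure on $\R^n$ with density proportional to $\exp(-\frac12|x|^2-\frac\eps4|x|^4)$, then
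\[
\G_{\mu_\eps}(t)>\G(t)\qquad\text{for every }t\in(0,1).
\]
\end{thm}

Thus the question on even measures has a positive answer in every dimension. The proof is by compactness and does not estimate $\eps_n$.

The closest later work that we know of is due to Y. Huang, S. Tang and S. Wang \cite{HTW}, and to T. Byczkowski, J. Ma\l{}ecki and T. \.Zak \cite{BMZ}. They prove Ehrhard-type inequalities for Cauchy, Student and related heavy-tailed measures, with $\Phi$ replaced by the marginal distribution function. Our examples cannot be reached in this way. Indeed, it is shown in \cite{BMZ} that such an inequality, for a radial random vector $(X_1,X')$ in dimension $n\geq2$, forces $r\mapsto\E[\,|X'|\mid X_1=r]$ to be convex. For $\mu_\eps$, and for $\mu_{n,p}$ with $p>2$, this function strictly decreases with $|r|$. We show instead that half-spaces remain almost extremal when Ehrhard's inequality holds only approximately, and only for sections.

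Our last theorem requires no concavity assumption.

\begin{thm}\label{t:rigid}
\begin{enumerate}
\item For each $n$, let $\mu_n$ be a probability measure on $\R^n$ with density that satisfies \textup{(EG)}. Then $\G_{\mu_n}(t)\to\G(t)$ for every $t\in(0,1)$.
\item Let $\nu$ be a probability measure on $\R^d$ with density. Then $\nu^{\otimes n}$ satisfies \textup{(EG)} for every $n$ if and only if $\nu$ is Gaussian.
\end{enumerate}
\end{thm}

The second part should be compared with the characterization of Gaussian measures by the isoperimetric property of half-spaces in product spaces \cite{BH,KPS}. By Theorem~\ref{t:all}, one cannot dispense with the powers. The proof rests on a converse to the argument of \cite{FLLMT}: property (EG) gives back a special case of Ehrhard's inequality, up to an additive constant.

Section~\ref{sec:one} contains the one-dimensional tools. Theorems~\ref{t:main} and~\ref{t:all} are proved in Sections~\ref{sec:main} and~\ref{sec:all}, and Theorem~\ref{t:rigid} in Section~\ref{sec:gauss}.

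\section{One dimensional results}\label{sec:one}

Let $Z$ be a standard Gaussian variable, and let $\E_a$ denote expectation conditioned on $Z\leq a$. Then $\E_aZ=m$, and the conditional variance is $1+am-m^2>0$. Hence
\[
2+a^2-m^2=2(1+am-m^2)+(a-m)^2>0,
\]
which gives $\omega(t)>0$. Also $m'(a)=|m|(a-m)\in(0,1)$. Thus $m$ is an increasing bijection from $\R$ onto $(-\infty,0)$, and
\begin{equation}\label{eq:gap}
a-m(a)\leq-m(0)<1\qquad\text{for }a\leq0.
\end{equation}

We shall use the following standard facts \cite{CS,BGVV}. Suppose that log-concave probability densities on $\R^n$ converge weakly to a probability density. Then they obey a common bound $Ce^{-c|x|}$, and they converge almost everywhere, and locally uniformly in the interior of the support of the limit. For fixed $n$, the isotropic log-concave densities (those with mean zero and identity covariance) form a weakly compact family.

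The first variation of the profile at $\gamma$ is described by the function
\[
k_t(r)=\chi_{(-\infty,m]}(r)-\frac{\varphi(m)}t(a-r)_+.
\]
We denote the Hermite polynomials by $\He_j=(-1)^j\varphi^{(j)}/\varphi$.

\begin{lem}\label{l:kernel}
\begin{enumerate}
\item $\int k_t(r)e^{\theta r}\,d\gamma(r)<0$ for every $\theta\in\R$.
\item $\int k_t\He_2\,d\gamma=0$ and $\int k_t\He_4\,d\gamma=-\omega(t)$.
\item The function $\RR(\ell)=e^\ell\G(e^{-\ell})$ is strictly decreasing on $(0,\infty)$. As $\ell\to\infty$, we have $\RR(\ell)\to1/e$ and $\RR'(\ell)\sim-1/(4e\ell^2)$.
\end{enumerate}
\end{lem}

\begin{proof}
The function $M_\theta(r)=\Phi(r-\theta)/\varphi(r)=\int_\theta^\infty e^{ry-y^2/2}dy$ is strictly convex. By Jensen's inequality,
\begin{align*}
\int k_t(r)\varphi(r-\theta)\,dr&=\Phi(m-\theta)-\frac{\varphi(m)}t\int_{-\infty}^a\Phi(r-\theta)\,dr\\
&=\varphi(m)\big(M_\theta(m)-\E_aM_\theta(Z)\big)<0.
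\end{align*}
This is the first claim. Integration by parts gives, for $j\geq2$,
\[
\int k_t\He_j\,d\gamma=-\varphi(m)\big(\He_{j-1}(m)-m\He_{j-2}(a)\big),
\]
and the second claim follows.

Next, $\G'(t)=\varphi(m)(a-m)/t$. So, for $t=e^{-\ell}$,
\[
\RR'(\ell)=\frac{\varphi(m)}t\big(M_0(m)-(a-m)\big)=\frac1t\int k_t\,d\gamma<0.
\]
Let $x=-a\to\infty$. From $M_0(-x)=x^{-1}-x^{-3}+3x^{-5}-15x^{-7}+O(x^{-9})$ and $|m|=1/M_0(-x)$, we obtain
\[
a-m=\frac1x-\frac2{x^3}+\frac{10}{x^5}+O(x^{-7}),\qquad M_0(m)=\frac1x-\frac2{x^3}+\frac9{x^5}+O(x^{-7}).
\]
It remains to use $\varphi(m)/t=|m|\varphi(m)/\varphi(a)\sim x/e$, together with $x^2\sim2\ell$ and $\RR(\ell)=M_0(m)\varphi(m)/t$.
\end{proof}

Let $f$ be a probability density on $\R$ with finite first moment and distribution function $F$. Put
\[
a_f=F^{-1}(t),\qquad m_f=\frac1t\int_{-\infty}^{a_f}rf(r)\,dr,\qquad\HH_f(t)=F(m_f).
\]
Thus $\HH_f(t)$ is the mass cut from a half-line of measure $t$. It is the bound that appears in \cite[Theorem 1.2]{FLLMT}. Testing with half-spaces gives
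\begin{equation}\label{eq:test}
\G_\mu(t)\leq\HH_f(t)\quad\text{for every one-dimensional marginal $f$ of $\mu$},
\end{equation}
whenever $\mu$ has a finite first moment.

\begin{lem}\label{l:variation}
Let $J\subset(0,1)$ be compact. There are $C,\delta_0>0$ such that, if $f$ is a log-concave probability density with $\delta:=\|F-\Phi\|_\infty+\|F-\Phi\|_1\leq\delta_0$, then
\[
\Big|\HH_f(t)-\G(t)-\int k_t(f-\varphi)\Big|\leq C\delta^{3/2},\qquad t\in J.
\]
\end{lem}

\begin{proof}
Fix a compact interval $I$ containing $[m-1,a+1]$ for all $t\in J$. If $\delta_0$ is small, $f$ lies between two fixed positive constants on the $2$-neighborhood of $I$. As $\log f$ is concave, $f$ is then $C$-Lipschitz on the $1$-neighborhood of $I$. Difference quotients of $F-\Phi$ with step $\sqrt\delta$ give $|f-\varphi|\leq C\sqrt\delta$ on $I$. Moreover, $|a_f-a|\leq C\delta$, and so
\[
m_f=a_f-\frac1t\int_{-\infty}^{a_f}F=m-\frac1t\int_{-\infty}^a(F-\Phi)+O(\delta^2).
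\]
Therefore
\[
F(m_f)=F(m)-\frac{\varphi(m)}t\int_{-\infty}^a(F-\Phi)+O(\delta^{3/2}),
\]
which is the claim.
\end{proof}

We now compare a general set with a half-space. Let $h:\R\to[0,1]$ be measurable, and put $t=\int hf$ and $g=\frac1t\int rh(r)f(r)\,dr$. In the applications, $h(r)$ is the conditional probability of $K$ given $x_1=r$. We have
\[
t(g-m_f)=\int(r-a_f)\big(h-\chi_{(-\infty,a_f]}\big)f\,dr\geq\int(a_f-r)_+(1-h)f\,dr\geq0.
\]
Consequently,
\begin{equation}\label{eq:basic}
\int_{-\infty}^ghf-\HH_f(t)=\int_{m_f}^gf-\int_{-\infty}^g(1-h)f\geq\int w\,(1-h)f,
\end{equation}
where
\[
w(r)=\frac{\inf_{[m_f,g]}f}{t}\,(a_f-r)_+-\chi_{(-\infty,g]}(r).
\]
The next proposition is the main tool for our constructions. It reaches a precision $o(\kappa_j)$ although the relative error in its hypothesis may tend to zero arbitrarily slowly.

\begin{prop}\label{p:robust}
Let $f_j$ be log-concave probability densities converging weakly to $\varphi$, and let $\kappa_j\to0$ be positive numbers. Let $h_j:\R\to[0,1]$ be measurable with $t_j=\int h_jf_j\to t\in(0,1)$, and put $g_j=t_j^{-1}\int rh_jf_j\,dr$. Suppose that, for every compact interval $I$, there are concave functions $\psi_j:I\to[-\infty,\infty)$ such that
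\begin{equation}\label{eq:hyp}
1-h_j=(1+o(1))\,\Phi(-\psi_j)+o(\kappa_j)\quad\text{uniformly on }I.
\end{equation}
Then
\[
\Delta_j:=\int_{-\infty}^{g_j}h_jf_j-\HH_{f_j}(t_j)\geq-o(\kappa_j).
\]
\end{prop}

\begin{proof}
By a diagonal argument, \eqref{eq:hyp} holds uniformly on intervals $I_j$ that exhaust $\R$. Set $\psi_j=-\infty$ outside $I_j$. Suppose that, along a subsequence, $\Delta_j/\kappa_j$ stays below a negative constant. We pass to further subsequences freely.

\emph{Step 1: the limit is a half-plane.} The sets $L_j=\{(r,y)\in\R^2:y\leq\psi_j(r)\}$ are convex. By Blaschke's selection theorem, $\chi_{L_j}\to\chi_L$ almost everywhere for some closed convex set $L$. The functions $h_jf_j-\Phi(\psi_j)\varphi$ tend to zero in $L^1((1+|r|)dr)$. Hence $\gamma_2(L)=t$, the numbers $g_j$ tend to the first coordinate $g$ of $g_{\gamma_2}(L)$, and
\[
\gamma_2(L\cap\{r\leq g\})\leq\lim\HH_{f_j}(t_j)=\G(t).
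\]
The equality case of \eqref{eq:EG} yields $L=\{r\leq a\}$ and $g=m$. By concavity, $\psi_j\to+\infty$ locally uniformly on $(-\infty,a)$.

\emph{Step 2: replacing $\psi_j$ by a chord.} Let $w_j$ be the function in \eqref{eq:basic}. Then $w_j\geq-1$ and $w_j\to-k_t$ almost everywhere. For large $j$, the set $\{w_j<0\}$ is an interval $(b_j,g_j]$, and it is not empty because $\Delta_j<0$. Here
\[
b_j\to b:=a-\frac t{\varphi(m)}\leq m.
\]
Let $\ell_j$ be the affine function that agrees with $\psi_j$ at $b_j$ and $g_j$. We have $\psi_j\geq\ell_j$ between these points and $\psi_j\leq\ell_j$ elsewhere. Thus $w_j\Phi(-\psi_j)\geq w_j\Phi(-\ell_j)$ everywhere. Since $w_j\geq0$ outside $I_j$ and $\int|w_j|f_j$ is bounded, \eqref{eq:basic} and \eqref{eq:hyp} give
\begin{equation}\label{eq:chord}
\Delta_j\geq\int_{I_j}w_j\,\Phi(-\ell_j)\,\tilde f_j-o(\kappa_j),\qquad\text{where }\tilde f_j=(1+o(1))f_j.
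\end{equation}

\emph{Step 3: the integral in \eqref{eq:chord} is positive.} Let $c_j\in\{b_j,g_j\}$ be a point at which $\ell_j$ takes the smaller of its two values, and put $A_j=\ell_j(c_j)\to\infty$. Write $\ell_j(r)=A_j-\theta_j(r-c_j)/A_j$. We may assume that $c_j\to c\in[b,m]$ and $\theta_j\to\theta\in[-\infty,\infty]$. Since $\Phi(-A+y/A)/\Phi(-A)\to e^y$ as $A\to\infty$, we have
\[
\frac{\Phi(-\ell_j(r))}{\Phi(-A_j)}\longrightarrow e^{\theta(r-c)}\in[0,\infty],\qquad r\neq c.
\]
This ratio is at most $1$ on $[b_j,g_j]$, so Fatou's lemma applies to the integral in \eqref{eq:chord} divided by $\Phi(-A_j)$.

If $\theta$ is finite, the lower limit is at least $-\int k_t(r)e^{\theta(r-c)}d\gamma(r)$, which is positive by Lemma~\ref{l:kernel}. If $\theta=+\infty$, the integrand tends to $+\infty$ on $(m,a)$. If $\theta=-\infty$, it does so on $(-\infty,b)$. In all cases the integral is eventually positive. Hence $\Delta_j\geq-o(\kappa_j)$, a contradiction.
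\end{proof}

\section{The proof of Theorem~\ref{t:main}}\label{sec:main}

\subsection{The upper bound}

Let $X$ be an isotropic log-concave random vector in $\R^n$, $n\geq3$. Let $f_u$ and $F_u$ be the density and the distribution function of $\langle X,u\rangle$, and let $\sigma$ be the uniform probability measure on the unit sphere. We use three known results, in which $C$ is universal.

First, B. Klartag \cite{Kl} proved the Poincar\'e inequality
\begin{equation}\label{eq:Kl}
\Var v(X)\leq C\log n\;\E|\nabla v(X)|^2
\end{equation}
for locally Lipschitz $v$. Second, given \eqref{eq:Kl}, a theorem of S. Bobkov, G. Chistyakov and F. G\"otze \cite[Theorem 1.1]{BCG} states that
\begin{equation}\label{eq:BCG}
\sigma\Big\{u:\|F_u-\Phi\|_\infty\geq\frac{C\log^2n}n\,y\Big\}\leq2e^{-\sqrt y},\qquad y>0.
\end{equation}
Third, by \cite[Proposition 2.1]{BCG}, the density $\varphi_n$ of $\sqrt n\,u_1$ under $\sigma$ satisfies
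\begin{equation}\label{eq:sphere}
\Big|\varphi_n(r)-\varphi(r)\Big(1-\frac{\He_4(r)}{4n}\Big)\Big|\leq\frac C{n^2}e^{-r^2/4}.
\end{equation}

\begin{prop}\label{p:average}
Fix $t\in(0,1)$. Uniformly over isotropic log-concave $X$ in $\R^n$,
\[
\int\HH_{f_u}(t)\,d\sigma(u)=\G(t)+\frac{\omega(t)}{4n}\Big(1-\frac{\Var|X|^2}{2n}\Big)+o\Big(\frac1n\Big).
\]
\end{prop}

\begin{proof}
The densities $f_u$ have uniformly exponential tails. So the quantity $\delta=\delta_u$ of Lemma~\ref{l:variation} is at most $C\|F_u-\Phi\|_\infty^{9/10}$, and \eqref{eq:BCG} gives $\int\delta_u^{3/2}d\sigma=o(1/n)$. The estimate of that lemma also holds, with a larger constant, when $\delta_u>\delta_0$, because its left side is bounded. Set $R=|X|/\sqrt n$. Averaging over $u$ and using \eqref{eq:sphere}, we get
\[
\int\HH_{f_u}(t)\,d\sigma=\G(t)+\E k_t(RZ)-\E k_t(Z)-\frac{\E[k_t(RZ)\He_4(Z)]}{4n}+o\Big(\frac1n\Big),
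\]
with $Z$ independent of $R$.

The moment bounds for Lipschitz functions that follow from \eqref{eq:Kl} give $(\E|R-1|^6)^{1/6}\leq C\sqrt{\log n/n}$. Hence $\E|R^2-1|^3=o(1/n)$. The function $s\mapsto\E[k_t(sZ)\He_4(Z)]$ is continuous at $1$ and grows at most linearly, so $\E[k_t(RZ)\He_4(Z)]\to-\omega(t)$.

Finally, $\Lambda(s)=\E k_t(\sqrt sZ)$ is smooth on $(0,\infty)$ and is $O(1+\sqrt s)$. By the heat equation and Lemma~\ref{l:kernel}, $\Lambda'(1)=0$ and $\Lambda''(1)=-\omega(t)/4$. Thus
\[
\E\Lambda(R^2)-\Lambda(1)=-\frac{\omega(t)}8\Var(R^2)+O\big(\E|R^2-1|^3\big),
\]
and the claim follows.
\end{proof}

Together with \eqref{eq:test} and affine invariance, this proves the upper bound in \eqref{eq:main}. The lower bound follows from \eqref{eq:p} by taking $p$ large, so it remains to prove \eqref{eq:p}.

We rescale $\mu_{n,p}$ so that its density is proportional to $\exp(-\frac np(|x|^2/n)^{p/2})$, and call its marginal density $f_n$. If $X$ has this law, then $\frac np(|X|^2/n)^{p/2}$ is a Gamma variable with parameter $n/p$. Hence $\E|X|^2\sim n$ and $\Var|X|^2\sim4n/p$. It follows that $f_n\to\varphi$ weakly. As all marginals coincide, Proposition~\ref{p:average}, applied to the isotropic multiple of $X$, gives
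\begin{equation}\label{eq:Hp}
\HH_{f_n}(t)=\G(t)+\Big(1-\frac2p\Big)\frac{\omega(t)}{4n}+o\Big(\frac1n\Big).
\end{equation}
We must show that no convex set undercuts a half-space by more than $o(1/n)$.

\subsection{The lower bound: preparation}

Let $Y$ be a standard Gaussian vector in $\R^N$. We recall a well-known estimate. If $h:\R^N\to[0,1]$ is measurable and is not almost everywhere $0$ or almost everywhere $1$, then
\begin{equation}\label{eq:lip}
x\mapsto\Phi^{-1}\big(\E h(x+\sqrt sY)\big)\quad\text{is $s^{-1/2}$-Lipschitz.}
\end{equation}
Indeed, if $q(x)$ denotes the expectation and $e$ is a unit vector, then $\sqrt s\,\partial_eq=\E[h(x+\sqrt sY)\langle Y,e\rangle]\leq\varphi(\Phi^{-1}(q))$, the extremal case being a half-space.

We run C. Borell's heat flow proof of Ehrhard's inequality \cite{Bor} with an error term. Write $\mathcal E(v)=\Phi^{-1}(\int\Phi(v)\,d\gamma_N)$.

\begin{lem}\label{l:heat}
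Let $M,\eps>0$ with $\eps M\leq1/32$. Let $v_0,v_1,v_2:\R^N\to[-M,M]$ be continuous, and suppose that
\begin{equation}\label{eq:semi}
v_0(z)\geq\tfrac12v_1(z+y)+\tfrac12v_2(z-y)-\eps|y|^2,\qquad y,z\in\R^N.
\end{equation}
Then $\mathcal E(v_0)\geq\frac12\mathcal E(v_1)+\frac12\mathcal E(v_2)-33\eps M^2$.
\end{lem}

\begin{proof}
Put $u_i(s,x)=\Phi^{-1}(\E\Phi(v_i(x+\sqrt sY)))$. These functions are continuous on $[0,1]\times\R^N$ and bounded by $M$. For $s>0$ they are smooth, with $|\nabla u_i|\leq s^{-1/2}$ and $2\partial_su_i=\Delta u_i-u_i|\nabla u_i|^2$. Let $A=33\eps M^2$ and $\eps_s=\eps(1+\sqrt s)$, and define
\[
D(s,z,y)=u_0(s,z)-\tfrac12u_1(s,z+y)-\tfrac12u_2(s,z-y)+\eps_s|y|^2+A\sqrt s.
\]
It suffices to prove $D\geq0$, and then to take $s=1$ and $y=z=0$.

Suppose otherwise. For all small $\eta>0$, the function $D+\eta|z|^2$ attains a negative minimum. At the minimum point we have $s>0$, $\eta|z|^2\leq2M$ and $u_0\leq\bar u:=(u_1+u_2)/2$. Write $P_i=\nabla u_i$ and $P=(P_1+P_2)/2$. The first order conditions in $z$ and $y$ read
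\[
P_0=P-2\eta z,\qquad P_1=P+2\eps_sy,\qquad P_2=P-2\eps_sy.
\]
Also $\partial_sD\leq0$ and $\Delta_zD\geq-2\eta N$. Hence
\begin{align*}
0&\geq-2\eta N-u_0|P_0|^2+\bar u\big(|P|^2+4\eps_s^2|y|^2\big)+2\eps_s(u_1-u_2)\langle P,y\rangle+\frac{\eps|y|^2+A}{\sqrt s}\\
&\geq-2\eta N-16M\eps^2|y|^2+\frac{\eps|y|^2+A-4M\eta|z|-8\eps M|y|}{\sqrt s}.
\end{align*}
Multiplying by $\sqrt s\leq1$ and using $16M\eps\leq\frac12$, we find
\[
A\leq2\eta N+4M\sqrt{2M\eta}+\eps\big(8M|y|-\tfrac12|y|^2\big).
\]
The last term is at most $32\eps M^2$, so this fails for small $\eta$.
\end{proof}

We apply the lemma to a smoothed sphere. Choose $\tau\in(0,1]$ with $\tau-\tau^2/2=1/p$. Fix a smooth function $\zeta$ on $[0,\infty)$ with $\zeta(s)=s^{-1/2}$ for $s\geq1/4$, and set
\[
U(y)=\sqrt{1-\tau}\;\zeta(|y|^2/N)\,y.
\]
With $s=|y|^2/N$, differentiation gives
\begin{equation}\label{eq:U}
|D^2U(y)(e,e)|\leq\big(6s^{1/2}|\zeta'(s)|+4s^{3/2}|\zeta''(s)|\big)\frac{|e|^2}{\sqrt N}\leq\frac{C|e|^2}{\sqrt N}.
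\end{equation}
Let $\nu_N$ be the law of $U(Y)+\sqrt\tau\,Y'$, where $Y'$ is an independent copy of $Y$.

\begin{lem}\label{l:nu}
Let $N$ be large and $L=2\log N$. If $A_1,A_2\subset\R^N$ are convex and $\nu_N(A_i)\geq\Phi(\alpha_i)$ with $|\alpha_i|\leq L$, then
\[
\nu_N\Big(\frac{A_1+A_2}2\Big)\geq\Phi\Big(\frac{\alpha_1+\alpha_2}2-N^{-1/3}\Big).
\]
\end{lem}

\begin{proof}
We may assume that $A_0=(A_1+A_2)/2$ is not $\R^N$. The functions $\Psi_i(x)=\Phi^{-1}(\PP(x+\sqrt\tau Y'\in A_i))$ are then finite, and they are $\tau^{-1/2}$-Lipschitz by \eqref{eq:lip}. Ehrhard's inequality gives $\Psi_0(\frac{x_1+x_2}2)\geq\frac12\Psi_1(x_1)+\frac12\Psi_2(x_2)$. By \eqref{eq:U}, the functions $v_i=\Psi_i\circ U$ satisfy \eqref{eq:semi} with $\eps=C/\sqrt{\tau N}$. Moreover, $\int\Phi(v_i)\,d\gamma_N=\nu_N(A_i)$.

Truncate the values of $v_1$ and $v_2$ to $[-6L,2L]$, and those of $v_0$ to $[-2L,2L]$. This preserves \eqref{eq:semi}. Indeed, if one of the two values on the right was below $-6L$, their new average is at most $-2L$. Otherwise their average has not increased, and is at most $2L$.

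The truncation changes each integral by at most $\Phi(-2L)$. For large $N$ and $|\alpha|\leq L+1$, we have $\Phi(\alpha)-\Phi(-2L)\geq\Phi(\alpha-1/N)$. So Lemma~\ref{l:heat} with $M=6L$ gives the claim with the error $2/N+33\eps M^2\leq N^{-1/3}$.
\end{proof}

\subsection{The lower bound: conclusion}

Let $N=n-1$ and fix a compact interval $I$. Let $\mu^r$ be the conditional law of $(x_2,\dots,x_n)$ given $x_1=r$ under $\mu_{n,p}$. We claim that
\begin{equation}\label{eq:compare}
\mu^r(\R^N\setminus A)=(1+o(1))\,\nu_N(\R^N\setminus A)+O(n^{-2}),
\end{equation}
uniformly over $r\in I$ and convex sets $A\subset\R^N$. Both measures are rotation invariant, and $A$ meets each ray from the origin in an interval. It is therefore enough to check that, under each of them,
\begin{equation}\label{eq:tails}
\PP\big(\pm(|z|-\sqrt n)>y\big)=(1+o(1))\,\Phi(-\sqrt p\,y)+O(n^{-2})
\end{equation}
uniformly in $y\in\R$. By monotonicity, we need only consider $|y|\leq\log n$.

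Under $\mu^r$, the density of $|z|$ at $\rho$ is proportional to $\rho^{n-2}\exp(-\frac np((\rho^2+r^2)/n)^{p/2})$. For $\rho=\sqrt n+y$ with $|y|\leq2\log n$, Taylor's formula shows that this is a constant multiple of
\[
\exp\big(-py^2/2+O(n^{-1/2}\log^3n)\big).
\]
The density is log-concave, so the remaining mass is $O(n^{-2})$. This gives \eqref{eq:tails}.

Under $\nu_N$, up to an event of exponentially small probability, $|z|^2$ is distributed as a sum of $N$ independent copies of $(\sqrt{1-\tau}+\sqrt\tau Z)^2$. These have mean $1$, variance $4\tau-2\tau^2=4/p$, and a finite exponential moment. By Cram\'er's theorem \cite[Chapter VIII]{Pe}, both tails of the standardized sum are asymptotic to the Gaussian tails in the range $o(N^{1/6})$. The standardized value of $(\sqrt n+y)^2$ is $\sqrt p\,y+O(n^{-1/2}\log^2n)$, so \eqref{eq:tails} holds again. This proves \eqref{eq:compare}.

Now let $K\subset\R^n$ be convex with $\mu_{n,p}(K)=t$. By rotation invariance, we may assume that $H^-$ has outer normal $e_1$. Put
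\[
K_r=\{z:(r,z)\in K\},\qquad h(r)=\mu^r(K_r),\qquad\psi^0(r)=\Phi^{-1}(\nu_N(K_r)).
\]
Let $\Omega=\{\psi^0\geq-\log N\}$. Let $\psi:\R\to[-\infty,\log N]$ be the smallest concave function that majorizes $\min\{\psi^0,\log N\}$ on $\Omega$. We claim that
\begin{equation}\label{eq:envelope}
\psi\leq\psi^0+2N^{-1/3}.
\end{equation}
Take $r_0<r_1$ in $\Omega$, and let $\ell$ be the affine function that agrees with $\min\{\psi^0,\log N\}$ at these points. Every new dyadic point of $[r_0,r_1]$ is the midpoint of an endpoint and a dyadic point of the previous generation. Since $K_{(r+r')/2}\supset(K_r+K_{r'})/2$, Lemma~\ref{l:nu} and induction give $\psi^0\geq\ell-2N^{-1/3}$ at all dyadic points. The function $r\mapsto\nu_N(K_r)$ is continuous on $(r_0,r_1)$, because $K$ is convex and $\nu_N$ has a density. So the inequality holds on all of $[r_0,r_1]$. As $\psi$ is the supremum of such chords, \eqref{eq:envelope} follows.

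Thus $\psi$ is within $2N^{-1/3}$ of $\min\{\psi^0,\log N\}$ on $\Omega$. Outside $\Omega$, both $\psi$ and $\psi^0$ are at most $1-\log N$. In either case $\Phi(-\psi^0)=(1+o(1))\Phi(-\psi)+O(n^{-2})$. By \eqref{eq:compare},
\[
1-h=(1+o(1))\,\Phi(-\psi)+O(n^{-2})\quad\text{on }I,
\]
uniformly in $K$. Apply Proposition~\ref{p:robust}, with $\kappa_n=1/n$, to sets that attain $\G_{\mu_{n,p}}(t)$ up to $n^{-2}$. We obtain $\G_{\mu_{n,p}}(t)\geq\HH_{f_n}(t)-o(1/n)$. With \eqref{eq:test} and \eqref{eq:Hp}, this proves \eqref{eq:p} and Theorem~\ref{t:main}. \qed

\begin{rem}\label{r:ball}\upshape
One cannot take $p=\infty$ in \eqref{eq:p}. Let $\mu_{n,\infty}$ be the uniform probability measure on the ball of radius $\sqrt n$. Under it, the pair $(x_1,n-\sqrt n|x|)$ converges in law to $Z$ and an independent standard exponential variable. For $\lambda>0$, restrict the measure to the convex set
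\[
\{x:\ x_1\leq0,\ n-\sqrt n|x|\geq-\lambda x_1\}.
\]
Its first marginal converges to $c\,\varphi(r-\lambda)\chi_{(-\infty,0]}(r)$, where $c=e^{\lambda^2/2}>1$. The mass $c\,\Phi(-\lambda)$ can be any $t\in(0,\frac12)$. After adjusting $\lambda$ by $o(1)$, Lemma~\ref{l:kernel} gives
\[
\limsup_{n\to\infty}\G_{\mu_{n,\infty}}(t)\leq c\,\G(t/c)<\G(t),\qquad0<t<\tfrac12.
\]
So, by Proposition~\ref{p:average}, the ball has the optimal gain on half-spaces, and yet it loses a fixed amount on other convex sets.
\end{rem}

\section{The proof of Theorem~\ref{t:all}}\label{sec:all}

In this section $n$ is fixed, and constants may depend on it. Write $\xi=|x|^2/2$, so that $d\mu_\eps=c_\eps e^{-\eps\xi^2}d\gamma_n$. Jensen's inequality gives $1\leq c_\eps\leq e^{C\eps}$.

By Blaschke's selection theorem, the infimum defining $\G_{\mu_\eps}(t)$ is attained. If the theorem fails, there are therefore $\eps_j\to0$ and convex sets $K_j$ such that, after a rotation,
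\begin{equation}\label{eq:fail}
\mu_{\eps_j}(K_j\cap\{x_1\leq g_j\})\leq\G(t_j),\qquad t_j=\mu_{\eps_j}(K_j)\in(0,1).
\end{equation}
Here $g_j$ is the first coordinate of the barycenter of $K_j$. We may assume that $t_j$ converges, and we distinguish three cases. We usually omit the index $j$. The marginal density of $\mu_\eps$ is
\begin{equation}\label{eq:marg}
f(r)=c_\eps\,\varphi(r)\,\E e^{-\eps(r^2/2+\xi')^2},
\end{equation}
where $\xi'=|Y|^2/2$ and $Y$ is standard Gaussian in $\R^{n-1}$.

\subsection{The case when the limit lies in $(0,1)$}

Expanding \eqref{eq:marg}, we get
\[
f(r)=\varphi(r)\Big(1-\frac\eps4\He_4(r)-C_n\eps\He_2(r)+O\big(\eps^2(1+r^8)\big)\Big).
\]
By Lemmas~\ref{l:kernel} and~\ref{l:variation}, $\HH_f(t_j)=\G(t_j)+\eps\,\omega(t_j)/4+O(\eps^{3/2})$.

For $r$ in a compact interval, the conditional law given $x_1=r$ has a uniformly bounded density with respect to $\gamma_{n-1}$. This density is $1+o(1)$ on the ball of radius $\log(1/\eps)$, whose complement has Gaussian measure $o(\eps)$. So the conditional probability $h(r)$ of the section $K_r$ satisfies \eqref{eq:hyp} with $\kappa_j=\eps_j$ and
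\[
\psi(r)=\min\{\Phi^{-1}(\gamma_{n-1}(K_r)),1/\eps\}.
\]
This function is concave by Ehrhard's inequality. By Proposition~\ref{p:robust}, the left side of \eqref{eq:fail} is at least $\HH_f(t_j)-o(\eps)$, a contradiction.

\subsection{The case when $t_j\to1$}

Now $a_f\to\infty$, while $m_f$ and $g$ tend to $0$. So the function $w$ in \eqref{eq:basic} is eventually nonnegative, and it suffices to prove that $\HH_f(t)>\G(t)$.

As a function of $r^2/2$, $\log f$ has second derivative $-2\eps+4\eps^2V$. Here $V$ is the variance of $\xi'$ after its law is reweighted by $e^{-\eps(r^2/2+\xi')^2}$. The weight decreases with $\xi'$, so $V\leq\E\xi'^2$. Hence $\log f$ is strictly concave in $r^2$ when $\eps$ is small.

Let $T=F^{-1}\circ\Phi$, which is odd. Put $s=T(|m|)/|m|$ and $D(r)=F(r)-\Phi(r/s)$. By the strict concavity, $D'$ has at most two zeros in $(0,\infty)$, and by \eqref{eq:marg} it is negative near infinity. Since $D$ vanishes at $0$, at $s|m|$ and at infinity, Rolle's theorem shows that $D>0$ on $(s|m|,\infty)$. In other words, $T(y)<sy$ for $y>|m|$. Eventually $a>|m|$, and then
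\[
m_f=-\frac1t\int_a^\infty T\,d\gamma>-\frac{s\varphi(a)}t=sm=T(m).
\]
Thus $F(m_f)>\Phi(m)$, as required.

\subsection{The case when $t_j\to0$}

Here we compare $\mu_\eps$ with a Gaussian measure adapted to $K$. Set
\[
\xi_0=\inf_K\xi,\qquad\beta=1+2\eps\xi_0,\qquad\delta=\eps/\beta^2,\qquad W=\beta(\xi-\xi_0).
\]
Then $\delta\to0$, and
\begin{equation}\label{eq:split}
\xi+\eps\xi^2=\beta\xi-\eps\xi_0^2+\delta W^2.
\end{equation}
Let $\pi$ and $\pi'$ be the probability measures on $K$ with densities proportional to $e^{-W}$ and $e^{-W-\delta W^2}$. Thus $\pi$ is a Gaussian measure conditioned on $K$, and $\pi'$ is $\mu_\eps$ conditioned on $K$. For a probability measure $\nu$, write $q(\nu)=\nu\{x_1\leq\int x_1\,d\nu\}$. Define $\ell$ and $\ell'$ by $t=e^{-\ell}$ and $\gamma_n(\sqrt\beta K)=e^{-\ell'}$. Then \eqref{eq:fail} and \eqref{eq:EG} give
\begin{equation}\label{eq:two}
q(\pi')\leq\RR(\ell),\qquad q(\pi)\geq\RR(\ell').
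\end{equation}
We contradict \eqref{eq:two} by proving that
\begin{equation}\label{eq:gainloss}
q(\pi')-q(\pi)=\Big(\frac1e+o(1)\Big)\delta,\qquad\RR(\ell)-\RR(\ell')\leq\Big(\frac1{2e}+o(1)\Big)\delta.
\end{equation}

For the first relation, choose affine coordinates in which $\pi$ is isotropic and the new first coordinate is an increasing function of the old one. Along a subsequence, the densities $\rho_j$ of $\pi$ converge almost everywhere to an isotropic log-concave density $\rho$, and $S_j=\sup\rho_j$ converges to some $S\in(0,\infty)$. On the support of $\rho_j$ we have $W=\log(S_j/\rho_j)$. Hence
\[
(1+W^4)\rho_j\leq C\sqrt{\rho_j}\leq Ce^{-c|x|}.
\]
The density of $\pi'$ is therefore
\[
\rho_j\big(1-\delta(W^2-\E_\pi W^2)\big)+O(\delta^2e^{-c|x|}),
\]
and the mean of $x_1$ under $\pi'$ is $-\delta\Cov_\pi(x_1,W^2)+O(\delta^2)$. The first marginal density of $\pi'$ converges, uniformly near $0$, to the first marginal $\bar\rho$ of $\rho$. Put $W_\infty=\log(S/\rho)$. By dominated convergence,
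\begin{equation}\label{eq:cov}
q(\pi')-q(\pi)=-\delta\Big(\Cov_\rho\big(\chi_{\{x_1\leq0\}}+\bar\rho(0)x_1,\;W_\infty^2\big)+o(1)\Big).
\end{equation}

In particular, $q(\rho)=\lim q(\pi')\leq1/e$ by \eqref{eq:two} and Lemma~\ref{l:kernel}. So $\rho$ gives equality in Gr\"unbaum's inequality for log-concave measures. By the case $s=0$ of \cite[Theorem 1.4]{FLLMT}, there are a vector $v$ with $v_1=1$, numbers $c>0$ and $r_1$, and a function $\rho_0$ on $e_1^\perp$ such that
\[
\rho(z+rv)=e^{c(r-r_1)}\rho_0(z)\chi_{(-\infty,r_1]}(r)
\]
for almost all $z\in e_1^\perp$ and $r\in\R$. Isotropy forces $c=r_1=1$. Thus, under $\rho$, the variable $E=1-x_1$ is standard exponential, $W_\infty-E$ is independent of $E$, and $\bar\rho(0)=1/e$. A direct computation gives
\[
\Cov\Big(\chi_{\{E\geq1\}}-\frac Ee,\;E\Big)=0,\qquad\Cov\Big(\chi_{\{E\geq1\}}-\frac Ee,\;E^2\Big)=-\frac1e.
\]
So the covariance in \eqref{eq:cov} equals $-1/e$, and the first relation in \eqref{eq:gainloss} is proved.

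For the second relation we may assume that $\ell'>\ell$, as $\RR$ decreases. Then both numbers tend to infinity. From \eqref{eq:split} we get $t\leq c_\eps e^{\eps\xi_0^2}e^{-\ell'}$, and so
\[
\ell'-\ell\leq\eps(\xi_0^2+C).
\]
The convex set $\sqrt\beta K$ is at distance $\sqrt{2\beta\xi_0}$ from the origin, whence $\ell'\geq\beta\xi_0$. It follows that $\eps\xi_0^2\leq\ell'/2$, so that $\ell\geq\ell'/2-C\eps$. It also follows that $\beta/\ell'\leq1/\ell'+2\eps\to0$. By Lemma~\ref{l:kernel},
\begin{align*}
\RR(\ell)-\RR(\ell')&\leq\frac{1+o(1)}{4e}\,\frac{\ell'-\ell}{\ell\ell'}\leq\frac{1+o(1)}{2e}\,\frac{\eps(\xi_0^2+C)}{\ell'^2}\\
&\leq\frac{1+o(1)}{2e}\,\delta\Big(1+\frac{C\beta^2}{\ell'^2}\Big).
\end{align*}
This proves \eqref{eq:gainloss} and Theorem~\ref{t:all}. \qed

\section{The Gaussian measure}\label{sec:gauss}

For $\mu=\gamma_n$, the next lemma holds without the term $-1$, by Ehrhard's inequality. We show that (EG) alone gives almost as much.

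\begin{lem}\label{l:converse}
Let $\mu$ be a probability measure on $\R^n$ with density that satisfies \textup{(EG)}. Let $K$ be convex, let $S$ be a non-constant affine function, and let $\rho>0$. Suppose that
\[
\mu(K\cap\{S\leq0\})>\tfrac12\quad\text{and}\quad\mu(K\cap\{S\leq-1\})>\Phi(-\rho).
\]
Then $\mu(K\cap\{S\leq-\lambda\})\geq\Phi(-\lambda\rho-1)$ for every $\lambda\in[0,1]$.
\end{lem}

\begin{proof}
After intersecting $K$ with a large ball, we may assume that it is bounded. For $a\leq0$, let $T(a)$ be the least $r$ with $\mu(K\cap\{\rho S\leq r\})=\Phi(a)$. The function $T$ is bounded and nondecreasing, with $T\leq0$ and $T(-\rho)\leq-\rho$. The mean of $\rho S$ on the convex set $K\cap\{\rho S\leq T(a)\}$ is $\E_aT(Z)$. Applying (EG) to this set, we get
\begin{equation}\label{eq:sub}
T(m(a))\leq\E_aT(Z).
\end{equation}
Let $B(x)=x+1$ for $x>-\rho$, and $B(x)=-\rho$ for $x\leq-\rho$. If $m(a)>-\rho$, then \eqref{eq:gap} gives
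\begin{equation}\label{eq:super}
\E_aB(Z)=m(a)+1+\frac{\Phi(-\rho)}{\Phi(a)}\big(-\rho-m(-\rho)-1\big)\leq B(m(a)).
\end{equation}

Put $D=\sup_{x\leq0}(T-B)_+(x)<\infty$. We have $T\leq B$ on $(-\infty,-\rho]$, and also on $[m(0),0]$ because $m(0)>-1$. Every other $x\leq0$ equals $m(a)$ for some $a<0$. For such $x$, \eqref{eq:sub} and \eqref{eq:super} yield
\[
(T-B)(x)\leq\E_a(T-B)(Z)\leq(1-\Phi(-\rho))D.
\]
Hence $D=0$. In particular, $T(-\lambda\rho-1)\leq B(-\lambda\rho-1)\leq-\lambda\rho$.
\end{proof}

As a first consequence, (EG) forces Gaussian tails. Let $V$ be a nonzero linear functional, and choose $b>0$ with $\mu(|V|\geq b)<\Phi(-2)$. For $\rho\geq1$, take $K=\R^n$, $S=(\pm V-b)/(2b\rho)$ and $\lambda=1/\rho$. The first hypothesis of the lemma holds and its conclusion fails. So the second hypothesis fails, and
\begin{equation}\label{eq:subg}
\mu(|V|\geq2b\rho)\leq2\Phi(-\rho),\qquad\rho\geq1.
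\end{equation}
In particular, all barycenters exist, and (EG) passes to images under surjective linear maps.

\begin{proof}[Proof of Theorem~\ref{t:rigid}, part 1]
By \eqref{eq:subg}, we may take $\mu_n$ to be the law of an isotropic vector $X$. By Chebyshev's inequality, $b=7$ is then admissible for every unit linear functional. So $R_n=|X|/\sqrt n$ satisfies $\E R_n^2=1$ and $\E R_n^4\leq C$. It suffices to treat a subsequence along which $R_n$ converges in law to some $R$, and then $\E R^2=1$.

We use V. Sudakov's argument on typical marginals \cite{Su}. For each $y\in\R$, the function $\theta\mapsto\E e^{iy\langle X,\theta\rangle}$ is $|y|$-Lipschitz. If $\theta$ is a centered Gaussian vector with covariance $\mathrm{Id}/n$, this function has mean $\E e^{iyR_nZ}$ and variance $O(y^2/n)$. Hence there are $\theta_n$ with $|\theta_n|\to1$ such that $\langle X,\theta_n\rangle$ converges in law to $RZ$, with $Z$ independent of $R$.

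Let $F_n$ and $F$ be the distribution functions of these variables. Put $T_n=F_n^{-1}\circ\Phi$ and $T=F^{-1}\circ\Phi$. The law of $RZ$ is symmetric and has full support, so $T$ is odd and continuous, and $T_n\to T$ pointwise. The convergence also holds in $L^1(\gamma)$, as the $T_n$ are bounded in $L^2(\gamma)$. Property (EG) for half-spaces gives \eqref{eq:sub} for $T_n$ and all $a\in\R$, and hence for $T$. As $T$ is odd, this implies
\[
\frac{T(|m|)}{|m|}\geq\frac1{\varphi(a)}\int_a^\infty T\,d\gamma\geq\frac{T(a)\,\Phi(-a)}{\varphi(a)}.
\]

Let $a\to\infty$, so that $m\to0$. By monotone convergence, $(F(r)-\frac12)/r\to\varphi(0)\E[1/R]\in(0,\infty]$ as $r\downarrow0$. So the left side tends to $1/\E[1/R]$. For $0<s<\operatorname{ess\,sup}R$ and $r>0$, we have $1-F(r)\geq\PP(R\geq s)\Phi(-r/s)$. Thus $\liminf T(a)/a\geq s$, and the lower limit of the right side is at least $s$. We conclude that
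\[
\frac1{\E[1/R]}\geq\operatorname{ess\,sup}R.
\]
Hence $R$ is constant, that is, $R=1$. By \eqref{eq:test},
\[
\G(t)\leq\G_{\mu_n}(t)\leq F_n(\E_aT_n(Z))\longrightarrow\Phi(m)=\G(t).\qedhere
\]
\end{proof}

For the second part, we remove the constant in Lemma~\ref{l:converse} by passing to high powers. The resulting inequality is akin to the variance bounds for lower deviations of G. Paouris and P. Valettas \cite{PV}, with an additional transport term. We write $W_2$ for the quadratic Wasserstein distance.

\begin{lem}\label{l:transport}
Let $\nu$ be a centered probability measure on $\R$ with density, all of whose powers satisfy \textup{(EG)}. Let $Q(x)=\beta x^2+\alpha x+c$, with $\beta\geq0$ and $\int Q\,d\nu=0$. Suppose that the probability measure $\pi$ proportional to $e^{-Q}\nu$ has mean $\bar m>0$. Then
\begin{equation}\label{eq:transport}
\log\int e^{-Q}d\nu+\beta\,W_2(\nu,\pi)^2\leq\frac12\int Q^2d\nu.
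\end{equation}
\end{lem}

\begin{proof}
All the integrals are finite by \eqref{eq:subg}. Put $W=W_2(\nu,\pi)$ and $\Delta=-\int Q\,d\pi$. The relative entropy of $\pi$ with respect to $\nu$ is $D=\Delta-\log\int e^{-Q}d\nu$, and $0<D\leq\Delta$.

For $x\in\R^n$, let $L_x$ be the empirical measure of its coordinates and $\bar x$ their average. Consider
\[
A=\{y\in\R^n:W_2(L_y,\pi)\leq\delta_n\},\qquad B=\{x\in\R^n:W_2(L_x,\nu)\leq\delta_n\}.
\]
If $\delta_n\to0$ slowly enough, then $\pi^{\otimes n}(A)\to1$ and $\nu^{\otimes n}(B)\to1$. The law of large numbers for $\log(d\pi/d\nu)$ then gives $\nu^{\otimes n}(A)\geq e^{-n(D+o(1))}$.

Let $K=\conv(A\cup B)$ and $S(x)=-(\bar x+\delta_n)/\bar m$. We have $S\leq0$ on $B$ and $S\leq-1$ on $A$. Lemma~\ref{l:converse}, with $\rho^2=2n(D+o(1))$, gives for fixed $\lambda\in(0,1)$
\begin{equation}\label{eq:ld}
\nu^{\otimes n}(K\cap\{S\leq-\lambda\})\geq e^{-n(\lambda^2D+o(1))}.
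\end{equation}

We now bound this measure from above. Each $z\in K$ is a convex combination of points $(1-s)x+sy$ with $x\in B$, $y\in A$ and one common $s\in[0,1]$. If $S(z)\leq-\lambda$, then $s\geq\lambda-o(1)$. For such $x$ and $y$, we have $|x-y|/\sqrt n\geq W_2(L_x,L_y)\geq W-2\delta_n$. So the convex function $\Psi(z)=\frac1n\sum_iQ(z_i)$ satisfies
\begin{align*}
\Psi((1-s)x+sy)&=(1-s)\Psi(x)+s\Psi(y)-\beta s(1-s)\frac{|x-y|^2}n\\
&\leq-\Gamma(s)+o(1),
\end{align*}
where $\Gamma(s)=s\Delta+\beta s(1-s)W^2$. The function $\Gamma$ is concave and $\Gamma(1)>0$. For small $\lambda$, its minimum on $[\lambda,1]$ is therefore $\Gamma(\lambda)$. Thus $\Psi\leq-\Gamma(\lambda)+o(1)$ on $K\cap\{S\leq-\lambda\}$.

Apply Markov's inequality to $e^{-\lambda n\Psi}$ and compare with \eqref{eq:ld}. Letting $n\to\infty$, we obtain
\[
\lambda\Gamma(\lambda)-\log\int e^{-\lambda Q}d\nu\leq\lambda^2D.
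\]
Divide by $\lambda^2$ and let $\lambda\to0$. This gives $\Delta+\beta W^2-\frac12\int Q^2d\nu\leq D$, which is \eqref{eq:transport}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:rigid}, part 2]
Gaussian measures have the stated property by \eqref{eq:EG} and affine invariance. For the converse, it suffices to show that all one-dimensional marginals are Gaussian. So let $\nu$ be the law of a real variable $X$ with mean $0$ and variance $1$.

Lemma~\ref{l:transport} with $\beta=0$, applied to $X$ and to $-X$, gives $\E e^{sX}\leq e^{s^2/2}$ for all $s\in\R$. Hence
\begin{equation}\label{eq:moments}
\E X^3=0,\qquad\E X^4\leq3.
\end{equation}
Next, fix $\eta>0$ and put $P(x)=x-\eta(x^2-1)$. Take $Q=-sP$ with $s>0$ small, so that $\beta=s\eta$. The corresponding measure $\pi_s$ has mean $s+O(s^2)>0$. Write $W_s=W_2(\nu,\pi_s)$. Expanding \eqref{eq:transport} in $s$, we find
\begin{equation}\label{eq:Ws}
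\eta\,W_s^2\leq-\frac{s^2}6\E P(X)^3+O(s^3).
\end{equation}

Let $v$ be a smooth function with bounded second derivative. Taylor's formula along an optimal coupling gives
\[
\Big|\int v\,d\pi_s-\int v\,d\nu\Big|\leq\big(\E v'(X)^2\big)^{1/2}W_s+\|v''\|_\infty W_s^2.
\]
The left side equals $s|\E[v(X)P(X)]|+O(s^2)$. Using \eqref{eq:Ws} and letting $s\to0$, we get
\[
\eta\,\big(\E[v(X)P(X)]\big)^2\leq-\frac16\E P(X)^3\;\E v'(X)^2.
\]
By \eqref{eq:moments}, $-\E P(X)^3=3\eta(\E X^4-1)+O(\eta^2)\leq6\eta+O(\eta^2)$. Dividing by $\eta$ and letting $\eta\to0$, we arrive at
\[
\big(\E[Xv(X)]\big)^2\leq\E v'(X)^2.
\]
Finally, take $v(x)=x+c\,h(x)$, where $h$ is smooth with compact support and $c\in\R$. Equality holds at $c=0$, so the terms of first order in $c$ agree: $\E[Xh(X)]=\E h'(X)$. This is Stein's identity, which characterizes $\gamma$.
\end{proof}

\end{document}
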